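# Neural Tangent Kernel Alignment Determines Weak Learnability under Symmetric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The alignment between a target and the neural tangent kernel (NTK) measures how much of the target is visible to the gradient. We maximize it over all networks, of any depth and activation, whose first layer is fully connected with i.i.d. symmetric sub-Gaussian weights of bounded density. On the Boolean cube, one sinusoidal neuron attains the maximum up to polynomial factors. We use this to decide when initial alignment is necessary for noisy gradient descent to learn a *fixed* target, a question left open by Abbe, Cornacchia, Hązła and Marquis. For symmetric losses, such as the correlation and sigmoid losses, a target is weakly learnable if and only if its optimal alignment is at least inverse polynomial. For every other smooth loss, some network with a Gaussian first layer learns the full parity despite zero initial alignment. We also locate the threshold sought by Abbe, Cornacchia, Hązła and Kougang-Yombi: under a symmetric loss, the full parity on $d$ bits is efficiently learnable from a $\sigma$-perturbed Rademacher initialization exactly when $\sigma=O(\sqrt{\log d/d})$.

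## 1 Introduction

Most lower bounds for deep learning concern classes of targets. They exhibit many nearly orthogonal functions that gradients of limited precision cannot tell apart (Kearns, 1998; Abbe & Sandon, 2020). These arguments say nothing about the full parity $x_1x_2\cdots x_d$, which is preserved up to sign by every symmetry of the cube. To understand such a target, one must compare it with the network itself. The NTK (Jacot et al., 2018) provides this comparison.

**Neural Tangent Kernel and alignment.** The NTK of a predictor $f(x;\theta)$ is $\Theta(x,x')=\langle\nabla_\theta f(x;\theta),\nabla_\theta f(x';\theta)\rangle$, and its alignment with labels $y$ is $y^{\sf T}\Theta y$. Khalafi, Sihag and Ribeiro (2023) read the alignment as a cross-covariance and made it an objective for designing the model. They optimized a lower bound on it over the shift operator of a graph filter, and carried the conclusion to graph neural networks by an orthogonal expansion of the kernel. We borrow this plan, but optimize over the whole architecture and use the optimal value as an obstruction to learning.

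**Fixed targets and initialization.** Abbe et al. (2022) proved that negligible initial alignment prevents noisy gradient descent from learning a copy of the target *padded with many irrelevant inputs*. They left open whether the padding is needed under Gaussian initialization, and conjectured that the full parity itself is hard. Shoshani & Shamir (2025) and Abbe et al. (2025) proved this hardness for two-layer ReLU networks with the correlation loss.

Abbe et al. (2025) also studied weights distributed as $\pm1+\mathcal N(0,\sigma^2)$. Their two-layer networks learn the full parity for $\sigma=O(1/d)$ and fail when $\sigma$ exceeds a large constant. They left open the intermediate range and the existence of a threshold. Appendix A reviews further work.

**Contributions.**

- We determine the optimal alignment of every Boolean target over all architectures, up to polynomial factors (Theorem 1). The main step reduces an arbitrary function of many neurons to a single neuron.
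- For symmetric losses, this optimum characterizes weak learnability at every depth, with no padding (Theorem 2 and Corollary 1). The characterization fails for every non-symmetric loss (Theorem 3).
- We show that the threshold for the perturbed Rademacher initialization is of order $\sqrt{\log d/d}$. Below it, a two-layer ReLU network learns the full parity perfectly. Above it, no architecture learns it even weakly (Corollary 2).

## 2 Alignment and Noisy Gradient Descent

Let $d\ge2$, let $x$ be uniform on $\{\pm1\}^d$, and let $\chi_S(x)=\prod_{j\in S}x_j$. A target $y:\{\pm1\}^d\to\{\pm1\}$ has the expansion $y=\sum_S\hat y(S)\chi_S$. A sequence is *noticeable* if it is at least $d^{-O(1)}$ and *negligible* if it is $d^{-\omega(1)}$.

Following Abbe & Boix-Adserà (2022), a *network* is any predictor
$$f(x;\theta)=g(Wx,\psi),\qquad \theta=(W,\psi),\quad W\in\mathbb R^{m\times d}.$$
The function $g(u,\psi)$ is measurable, with a fixed measurable convention for its gradient at points of non-differentiability. Thus $\nabla_\theta f=(\nabla_ug\,x^{\sf T},\nabla_\psi g)$. The vector $\psi$ holds the biases and all later layers. The entries of $W^0$ are i.i.d. with a symmetric law $\nu$, and $\psi^0$ is independent of $W^0$.

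**Definition 1 (Alignment).** For independent inputs $x,x'$, the alignment at initialization is
$$\mathcal A\triangleq\mathbb E\big[y(x)\Theta(x,x')y(x')\big]=\mathbb E_{\theta^0}\big\|\mathbb E_x[y(x)\nabla_\theta f(x;\theta^0)]\big\|^2 .$$

**Definition 2 (Regular law).** For $L\ge1$, a symmetric law $\nu$ is *$L$-regular* if it has a density bounded by $D$ and satisfies $\mathbb E_\nu e^{sw}\le e^{\kappa^2s^2/2}$ for all $s$, where $\kappa D\le L$.

Centered Gaussian and uniform laws of any scale are 1-regular.

A *loss* is a $C^1$ function $\ell$ with $\ell'(0)=-1$. Noisy gradient descent on $\Phi(\theta)=\mathbb E_x\,\ell(y(x)f(x;\theta))$ is
$$\theta^{t+1}=\theta^t-\eta_t\big(\nabla\Phi(\theta^t)+\tau Z^t\big),\qquad 0\le t<T,\tag{1}$$
with deterministic step sizes and independent $Z^t\sim\mathcal N(0,I)$. Deleting $\nabla\Phi$ from (1) gives the *noise walk*.

The loss is *symmetric* if $\ell(z)+\ell(-z)$ is constant. Examples are the correlation loss $-z$ and the sigmoid loss $4/(1+e^z)$. In this case $\ell'$ is even, so the gradient is a cross-covariance between $y$ and features that do not involve $y$:
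$$\nabla\Phi(\theta)=\mathbb E_x\big[y(x)\,\ell'(f(x;\theta))\nabla_\theta f(x;\theta)\big].\tag{2}$$

**Definition 3 (Efficient weak learning).** Let $\Omega_B$ be the set of $\theta$ with $\|\ell'(y(x)f(x;\theta))\nabla_\theta f(x;\theta)\|\le B$ for all $x$. Consider the probability that $\theta^t\notin\Omega_B$ for some $t<T$, under (1) and under the noise walk, and let $\delta_B$ be the smaller of the two. A run is *efficient* if $m,T,1/\tau\le d^{O(1)}$ and $\delta_B$ is negligible for some $B\le d^{O(1)}$. A sequence of targets is *weakly learnable* if some efficient run makes $\mathbb E[y(x)\operatorname{sign}f(x;\theta^T)]$ noticeable.

**Remark 1.** Consider a ReLU network of fixed depth and polynomial size, with sub-Gaussian initial parameters of polynomial scale. If $T,\eta_t,\tau$ and $1/\tau$ are polynomially bounded, the noise walk leaves a box of polynomial size with negligible probability. All such runs are therefore efficient, without gradient clipping.

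## 3 Optimal Alignment Determines Weak Learnability

We study the optimization problem
$$\mathcal A_{\sf opt}\triangleq\sup_{g,\ \psi^0}\ \mathcal A\quad\textbf{s.t.}\quad\max_x\|\nabla_\theta f(x;\theta^0)\|\le1\ \text{ a.s.},\tag{3}$$
with $m$ and $\nu$ fixed. Its solution is described by
$$\rho\triangleq\sup_{\omega}\mathbb E_\nu\sin^2(\omega w),\qquad\beta_k\triangleq\max_{0\le q\le\rho}q^k(1-q)^{d-k},\qquad\mathcal A^*\triangleq\sum_S\hat y(S)^2\beta_{|S|}.$$
For regular laws, the Riemann–Lebesgue lemma gives $\rho\ge1/2$. Gaussian laws have $\rho=1/2$ and uniform laws have $\rho\approx0.609$. For the full parity, $\mathcal A^*=\rho^d$. Throughout this section, $\nu$ is $L$-regular.

### 3.1 NTK and Alignment for a Single Neuron

**Proposition 1 (Sinusoidal neuron).** The network $f=v_1\cos(\omega\, w\cdot x)+v_2\sin(\omega\, w\cdot x)$, initialized at $v=0$, is feasible for (3). Its alignment is
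$$\mathcal A=\sum_S\hat y(S)^2q^{|S|}(1-q)^{d-|S|},\qquad q=\mathbb E_\nu\sin^2(\omega w).$$
The supremum of this quantity over $\omega$ is at least $\mathcal A^*/(d+1)$.

No other activation does much better at high degrees.

**Lemma 1 (Single neuron).** Let $h:\mathbb R\to\mathbb R^p$ be measurable with $\|h\|\le1$, and let $w\sim\nu^{\otimes d}$. If $|U|=r>d/2$, then
$$\mathbb E_w\big\|\mathbb E_x[\chi_U(x)h(w\cdot x)]\big\|^2\le18Ld\,\beta_r .$$

### 3.2 NTK and Alignment for Deep Networks

Later layers can multiply neurons together and so raise their degree. To control this, we expand in the signs of the individual weights. This plays the role of the Hermite expansion in Khalafi et al. (2023), and it applies to non-Gaussian weights.

For $\mathbf j\in\{0,\dots,d\}^m$, let $A_1,\dots,A_m$ be independent uniform subsets of $[d]$ of sizes $j_1,\dots,j_m$. Write $P_{\mathbf j}(S)\triangleq\mathbb P(A_1\triangle\cdots\triangle A_m=S)$, where $\triangle$ is the symmetric difference.

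**Lemma 2 (Expansion over neurons).** Let $F:\mathbb R^m\to\mathbb R^p$ be measurable with $\|F\|\le1$, and let $c_S=\mathbb E_x[\chi_S(x)F(Wx)]$. Then $\mathbb E_W\langle c_S,c_{S'}\rangle=0$ for $S\ne S'$. Moreover, there are weights $\pi(\mathbf j)\ge0$ of total mass at most 1 such that
$$\mathbb E_W\|c_S\|^2=\sum_{\mathbf j}\pi(\mathbf j)P_{\mathbf j}(S),\qquad\sum_{\mathbf j:\,j_i=r}\pi(\mathbf j)\le18Ld\binom dr\beta_r$$
for all $S$, all $i$ and all $r>d/2$.

This controls the terms in which some neuron has degree above $d/2$. The next lemma handles the remaining terms.

**Lemma 3 (Combining low degrees).** If $j_i\le d/2$ for all $i$ and $|S|>d/2$, then $P_{\mathbf j}(S)\le m(d+1)^22^{-d}$.

Together, these lemmas solve (3) up to polynomial factors.

**Theorem 1 (Optimal alignment).**

(a) In the setting of Lemma 2, $\mathbb E_W\|c_S\|^2\le22Lmd^2\beta_{|S|}$ for every $S$.

(b) If $F,G$ are measurable and $d\|F\|^2+\|G\|^2\le B^2$, then
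$$\mathbb E_W\Big\|\mathbb E_x\big[y(x)\big(F(Wx)x^{\sf T},\,G(Wx)\big)\big]\Big\|^2\le88Lmd^3B^2\mathcal A^*.$$

(c) Consequently, $\mathcal A^*/(d+1)\le\mathcal A_{\sf opt}\le88Lmd^3\mathcal A^*$.

### 3.3 Alignment and Training

Theorem 1 is uniform over the later layers, and adding Gaussian noise to $W$ cannot increase $\rho$. The bound therefore holds along the whole noise walk, which leads to the following result.

**Theorem 2 (Alignment bounds learning).** For every network, target, symmetric loss and sequence of step sizes, and every $B>0$,
$$\mathbb E\Big|\mathbb E_x\big[y(x)\operatorname{sign}f(x;\theta^T)\big]\Big|\le7\sqrt{Lmd^3\mathcal A^*}\Big(1+\frac{B\sqrt T}{\tau}\Big)+\delta_B .$$

**Corollary 1 (Weak learnability).** Fix a symmetric loss, and let $\nu$ depend on $d$ with $L\le d^{O(1)}$.

(a) A sequence of targets is weakly learnable if and only if $\mathcal A^*$ is noticeable.

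(b) Suppose that $(1-\rho)d/\log d\to\infty$, as for Gaussian and uniform weights. Then $\mathcal A^*$ is negligible if and only if $\sum_{|S|\le K}\hat y(S)^2$ is negligible for every fixed $K$. In that case, every efficient run has negligible correlation with $y$.

**Remark 2 (Removing the padding).** Abbe et al. (2022) define the initial alignment of an activation $h$ as $\mathbb E_{w,b}(\mathbb E_x[y(x)h(w\cdot x+b)])^2$, with i.i.d. $\mathcal N(0,1/d)$ parameters. Their Proposition 1 and Corollary 2 concern "expressive" activations, which include ReLU and sign. They state that if this quantity is negligible, then so is $\sum_{|S|\le K}\hat y(S)^2$ for every fixed $K$. By Corollary 1(b), no Gaussian-initialized network then weakly learns $y$ itself under a symmetric loss.

The assumption on the loss cannot be weakened.

**Theorem 3 (Symmetry is necessary).** Let $\ell$ be any non-symmetric loss, such as the squared or logistic loss. Let $\nu=\mathcal N(0,1)$ and $y=\chi_{[d]}$, so that $\mathcal A^*=2^{-d}$. For $d\ge5$ there is a network with $O(d^4)$ parameters and $\mathcal A=0$ for which an efficient two-step run gives $\operatorname{sign}f(\cdot\,;\theta^2)=y$ with probability $1-o(1)$.

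## 4 The Threshold for Perturbed Rademacher Weights

Let $y=\chi_{[d]}$, and let $\nu_\sigma$ be the law of a uniform sign plus independent $\mathcal N(0,\sigma^2)$ noise. For $\sigma>0$ this law is $(1+1/\sigma)$-regular. Rescaling the weights, for instance by $1/\sqrt d$, changes neither $L$ nor $\rho$.

**Lemma 4.** For $\nu_\sigma$, the supremum defining $\rho$ is attained in $[\pi/4,\pi/2]$, and
$$e^{-\pi^2\sigma^2/4}\le\rho\le\tfrac12\big(1+e^{-\pi^2\sigma^2/(2+2\sigma^2)}\big)\le e^{-\min(\sigma^2,1)/3}.$$

In particular, if $\sigma^2=\alpha\log d/d$ for a fixed $\alpha$, then $\mathcal A^*=(1+o(1))d^{-\pi^2\alpha/4}$.

A ReLU neuron also attains $\rho^d$ up to polynomial factors, and this suffices for perfect accuracy. Let $f=\sum_{i=1}^mv_i\operatorname{ReLU}(w_i\cdot x+b_i)$, with $v^0=0$ and hidden weights drawn from $\nu_\sigma$. The biases start at zero for even $d$ and are drawn independently from $\nu_\sigma$ for odd $d$.

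**Theorem 4 (Learning the full parity).** There are absolute constants $c,C>0$ such that the following holds for every loss and all $\sigma,\tau\in[0,1]$. If $m\ge Cd^6\rho^{-2d}$ and $0<\eta_0\le c\rho^dd^{-3}$, then one step of (1) gives $\operatorname{sign}f(\cdot\,;\theta^1)=y$ with probability at least $1-e^{-d}$.

**Corollary 2 (Threshold).** Under a symmetric loss, the full parity is weakly learnable from $\nu_\sigma$ if and only if $\sigma=O(\sqrt{\log d/d})$. In this range, a two-layer ReLU network of polynomial width learns it perfectly. If $\sigma^2d/\log d\to\infty$, every efficient run on every network has correlation at most $e^{-\Omega(d\min(\sigma^2,1))}+\delta_B$.

## 5 Reproducibility Statement

All results are proved in Appendix C. No proof relies on experiments or numerical checks.

## Appendix A: Additional Literature Review

**Kernel spectra on the cube.** Kernel-target alignment goes back to Cristianini et al. (2001). Yang & Salman (2019) diagonalize the infinite-width kernels of Gaussian multilayer networks and show that the eigenvalues are non-increasing along even degrees and along odd degrees. This yields the analogue of Theorem 1(a) for those kernels. Our bound holds at finite width, for arbitrary later layers and for non-Gaussian weights. The features in Proposition 1 are those of Rahimi & Recht (2007).

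**Lower bounds for gradient descent.** Abbe & Boix-Adserà (2022) use symmetry to obtain the bound $\binom dk^{-1}$ at degree $k$. They characterize weak learning when the symmetric weight law may be chosen freely. Their bound equals 1 for the full parity, whereas Corollary 1 treats a prescribed law.

The comparison with label-free dynamics in our proof of Theorem 2 is the junk-flow argument of Abbe & Sandon (2020). It is also used by Shoshani & Shamir (2025) and Abbe et al. (2025). The latter give a criterion for general networks that assumes small alignment along the noise walk, and verify the assumption for two-layer ReLU networks. Theorem 1 supplies such a bound for all architectures. The one-step scheme in Theorem 4 is also theirs; our addition is the alignment estimate for every $\sigma\le1$.

**Designed networks.** Theorem 3 combines the emulation of algorithms by networks (Abbe & Sandon, 2020) with the identification of a linear map from fourth moments (Frieze et al., 1996).

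## Appendix B: Discussion

Optimizing the alignment shows that depth gains at most a polynomial factor over one neuron. Under symmetric losses, this determines what noisy gradient descent can weakly learn.

The network in Theorem 3 is engineered. It rules out an architecture-independent theorem for non-symmetric losses, but it does not decide whether standard ReLU networks learn the full parity under the squared loss. We also do not treat small-batch stochastic gradients or skip connections from the input. The polynomial factors have not been optimized.

## Appendix C: Proofs

### C.1 Properties of $\beta_k$

The maximum defining $\beta_k$ is attained at $q_k=\min(k/d,\rho)$. We use four consequences.

**(B1)** Taking $q=1/2$, and using that binomial probabilities are at most 1, gives $2^{-d}\le\beta_k\le\binom dk^{-1}$. Since $k$ is a mode of $\mathrm{Bin}(d,k/d)$,
$$\binom dk^{-1}\le(d+1)(k/d)^k(1-k/d)^{d-k}.\tag{4}$$

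**(B2)** If $d/2\le r\le k$, then $\beta_r\le\beta_k\le\rho^d$. Indeed, $q_r\ge1/2$, so replacing a factor $1-q_r$ by $q_r$ cannot decrease the product.

**(B3)** If $\rho d<k\le r$, then $\binom dr\beta_r\le\binom dk\beta_k$. Both sides are point probabilities of $\mathrm{Bin}(d,\rho)$, and these decrease beyond the mean.

**(B4)** If $|k-k'|=1$, then $\beta_{k'}\le3d\beta_k$. When $1/d\le q_{k'}\le1-1/d$, evaluating at $q_{k'}$ gives $\beta_k\ge\beta_{k'}/d$. Otherwise, either $k'=0$, or $k'=d$ and $\rho>1-1/d$. In both cases $\beta_k=(1-1/d)^{d-1}/d\ge1/(3d)$.

### C.2 Proof of Proposition 1

At $v=0$, the only nonzero part of the gradient is the unit vector $(\cos(\omega\, w\cdot x),\sin(\omega\, w\cdot x))$. Hence $\mathcal A=\mathbb E_w|\mathbb E_x[y\,e^{\mathrm i\omega w\cdot x}]|^2$. We have
$$\mathbb E_x[\chi_S(x)e^{\mathrm i\omega w\cdot x}]=\mathrm i^{|S|}\prod_{j\in S}\sin(\omega w_j)\prod_{j\notin S}\cos(\omega w_j).\tag{5}$$
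These functions of $w$ are orthogonal by the symmetry of $\nu$, which gives the formula. By continuity in $\omega$, the parameter $q$ takes every value in $[0,\rho)$. Let it approach $q_k$, where $k$ is the degree that contributes most to $\mathcal A^*$. ∎

### C.3 Proof of Lemma 1

Write $h=h_0+h_1$, where $h_0=h\mathbf 1_{[-2\kappa d,\,2\kappa d]}$. By Jensen's inequality and the sub-Gaussian tail bound,
$$\mathbb E_w\|\mathbb E_x[\chi_Uh_1(w\cdot x)]\|^2\le\mathbb P(|w\cdot x|>2\kappa d)\le2e^{-2d}\le2^{-d}\le\beta_r .$$

For $h_0$, assume that $1\in U$, and let a prime denote deletion of the first coordinate. Set
$$H(b)=\mathbb E_{x'}[\chi_{U\setminus\{1\}}(x')h_0(b+w'\cdot x')].$$
Then $\mathbb E_x[\chi_Uh_0(w\cdot x)]=\frac12(H(w_1)-H(-w_1))$. Its mean squared norm over $w_1$ is at most $D\int\|H\|^2$. By (5) and Plancherel's theorem,
$$\int\|H\|^2=\frac1{2\pi}\int\|\widehat{h_0}(\omega)\|^2\prod_{j\in U\setminus\{1\}}\sin^2(\omega w_j)\prod_{j\notin U}\cos^2(\omega w_j)\,d\omega .$$
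Average over $w'$ and use $\int\|h_0\|^2\le4\kappa d$ to obtain
$$\mathbb E_{w'}\int\|H\|^2\le4\kappa d\max_{0\le q\le\rho}q^{r-1}(1-q)^{d-r}.$$
Since $r-1\ge d-r$, the maximum is attained at some $q\ge1/2$, so it is at most $2\beta_r$. The contribution of $h_0$ is thus at most $8Ld\beta_r$. The total is at most $2(8Ld+1)\beta_r\le18Ld\beta_r$. ∎

### C.4 Proof of Lemma 2

Let $w_1,\dots,w_m$ be the rows of $W$. Give each row its own input and take the Fourier expansion on $(\{\pm1\}^d)^m$:
$$F(w_1\cdot x^1,\dots,w_m\cdot x^m)=\sum_{\mathbf A=(A_1,\dots,A_m)}a_{\mathbf A}(W)\prod_i\chi_{A_i}(x^i).$$
Setting all $x^i$ equal to $x$ shows that $c_S$ is the sum of the $a_{\mathbf A}$ with $A_1\triangle\cdots\triangle A_m=S$.

Flipping the sign of $W_{ij}$ preserves the law of $W$. It negates $a_{\mathbf A}$ if $j\in A_i$ and fixes it otherwise. Hence distinct $a_{\mathbf A}$ are orthogonal in $L^2(W)$, and so are distinct $c_S$.

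Permuting the entries of any one row also preserves the law of $W$. Hence $\mathbb E\|a_{\mathbf A}\|^2$ depends only on the sizes $(|A_i|)_i$. Let $\pi(\mathbf j)$ be its sum over the tuples with sizes $\mathbf j$. The formula for $\mathbb E\|c_S\|^2$ follows, and Parseval's identity bounds the total mass by 1.

Finally, fix $i$ and a set $U$ of size $r>d/2$. Parseval's identity in the inputs other than $x^i$ gives
$$\sum_{\mathbf A:\,A_i=U}\|a_{\mathbf A}\|^2=\mathbb E_{(x^l)_{l\ne i}}\big\|\mathbb E_{x^i}[\chi_U(x^i)F(w_1\cdot x^1,\dots,w_m\cdot x^m)]\big\|^2 .$$
Conditionally on the other rows and their inputs, $F$ is a fixed function of $w_i\cdot x^i$. Lemma 1 therefore bounds the expectation by $18Ld\beta_r$. Summing over $U$ completes the proof. ∎

### C.5 Proof of Lemma 3

First let $A,A'$ be independent uniform sets of sizes $a,a'\le d/2$. By (4), the law of $A$ is pointwise at most $d+1$ times the law of a set that contains each element independently with probability $a/d$. The same holds for $A'$. The symmetric difference of these two product sets is a product set with parameter $q$, where
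$$1-2q=(1-2a/d)(1-2a'/d)\ge0.$$
Thus $q\le1/2$, and every $U$ with $|U|>d/2$ satisfies
$$\mathbb P(A\triangle A'=U)\le(d+1)^2q^{|U|}(1-q)^{d-|U|}\le(d+1)^22^{-d}.\tag{6}$$

Now let $X_i=A_1\triangle\cdots\triangle A_i$, with $X_0=\emptyset$, and let $E_i=\{|X_{i-1}|\le d/2<|X_i|\}$. Given its size, $X_{i-1}$ is uniform and independent of $A_i$. So (6) gives
$$\mathbb P(E_i,\ X_i=U)\le(d+1)^22^{-d}\quad\text{for every }U.$$
Conditioning on $A_{i+1},\dots,A_m$ gives the same bound for $\mathbb P(E_i,\ X_m=S)$. If $X_m=S$, some $E_i$ occurs, so a union bound finishes the proof. ∎

### C.6 Proof of Theorem 1

**(a)** Let $k=|S|$. Permutation invariance gives $P_{\mathbf j}(S)\le\binom dk^{-1}$. If $k\le\rho d$, Lemma 2 and (4) then give $\mathbb E\|c_S\|^2\le(d+1)\beta_k$.

Suppose that $k>\rho d$, so that $k>d/2$. By Lemma 3 and (B1), the tuples with all $j_i\le d/2$ contribute at most $4md^2\beta_k$.

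For the other tuples, fix $i$ and $r>d/2$. If $j_i=r$, conditioning on all sets except $A_i$ gives $P_{\mathbf j}(S)\le\binom dr^{-1}$. By Lemma 2, the tuples with $j_i=r$ contribute at most
$$18Ld\binom dr\beta_r\,\min\Big\{\binom dr^{-1},\binom dk^{-1}\Big\}\le18Ld\,\beta_k .$$
Here we used (B2) for $r\le k$ and (B3) for $r>k$. There are at most $md$ pairs $(i,r)$, so the total is at most $22Lmd^2\beta_k$.

**(b)** We have $x_j\,y(x)=\sum_S\hat y(S)\chi_{S\triangle\{j\}}(x)$ and $\|F\|^2\le B^2/d$. Orthogonality, part (a) and (B4) give
$$\mathbb E_W\|\mathbb E_x[y\,x_jF(Wx)]\|^2\le\frac{B^2}d\cdot22Lmd^2\cdot3d\,\mathcal A^*.$$
Summing over $j$ gives $66Lmd^3B^2\mathcal A^*$. In the same way, $G$ contributes at most $22Lmd^2B^2\mathcal A^*$.

**(c)** The lower bound is Proposition 1. For the upper bound, condition on $\psi^0$ and apply (b) to $(F,G)=(\nabla_ug,\nabla_\psi g)$, redefined as zero wherever $d\|F\|^2+\|G\|^2>1$. ∎

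### C.7 Proof of Theorem 2

Let $P$ be the law of (1) and $Q$ the law of the noise walk. Let $P'$ be the law of (1) with $\nabla\Phi$ replaced by $\Gamma=\mathbf 1_{\Omega_B}\nabla\Phi$.

*The noise walk.* Under $Q$, the matrix $W^t$ is independent of $\psi^t$. Its entries are i.i.d. with law $\nu*\mathcal N(0,s^2)$ for some $s\ge0$. This law has sub-Gaussian parameter at most $\kappa+s$ and density at most $\min(D,1/s)$, so it is $2L$-regular. Its value of $\mathbb E\sin^2(\omega w)$ is
$$e^{-2s^2\omega^2}\,\mathbb E_\nu\sin^2(\omega w)+\tfrac12\big(1-e^{-2s^2\omega^2}\big)\le\rho .$$
Hence Theorem 1(a,b) applies at every time, conditionally on $\psi^t$, with $2L$ in place of $L$ and the same $\mathcal A^*$.

Take $(F,G)=\ell'(g)(\nabla_ug,\nabla_\psi g)$, redefined as zero wherever $d\|F\|^2+\|G\|^2>B^2$. On $\Omega_B$ this truncation does not change (2). Therefore
$$\mathbb E_Q\|\Gamma(\theta^t)\|^2\le176Lmd^3B^2\mathcal A^*.$$
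Let $R=|\mathbb E_x[y\operatorname{sign}f(x;\theta^T)]|\in[0,1]$. Theorem 1(a) for $\operatorname{sign}g$, together with orthogonality, gives $\mathbb E_QR\le\sqrt{44Lmd^2\mathcal A^*}$.

*Comparison.* The chain rule for relative entropy and Pinsker's inequality give
$$\mathrm{TV}(Q,P')\le\frac1{2\tau}\Big(\sum_{t<T}\mathbb E_Q\|\Gamma(\theta^t)\|^2\Big)^{1/2}\le\frac{7B}{\tau}\sqrt{TLmd^3\mathcal A^*}.$$
Let $E$ be the event that $\theta^t\notin\Omega_B$ for some $t<T$. The dynamics $P$ and $P'$ agree until they leave $\Omega_B$. Thus $P(E)=P'(E)$ and
$$\mathbb E_PR\le\mathbb E_{P'}[R\mathbf 1_{E^c}+\mathbf 1_E].$$
Both $R$ and the integrand on the right lie in $[0,1]$. Changing the measure to $Q$ in the first term only, or in the whole integrand, yields
$$\mathbb E_PR\le\mathbb E_QR+\mathrm{TV}(Q,P')+\min\{P(E),Q(E)\}.\qquad∎$$

### C.8 Proof of Corollary 1

**(a)** Necessity follows from Theorem 2.

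For sufficiency, take the network of Proposition 1 with $\mathcal A\ge\mathcal A^*/(2d+2)$, and set $T=\tau=B=1$. Then $\delta_B=0$. Let $\phi(x)=(\cos(\omega\, w\cdot x),\sin(\omega\, w\cdot x))$ and $c=\mathbb E_x[y\phi]$, so that $\|c\|\le1$.

As $\eta_0\to0$, the rescaled output $f(x;\theta^1)/\eta_0$ converges to $\langle c-Z,\phi(x)\rangle$. Given $w$ and $x$, this is Gaussian with mean $s=\langle c,\phi(x)\rangle$ and variance 1. Its expected sign differs from $\sqrt{2/\pi}\,s$ by at most $\sqrt{2/\pi}\,|s|^3/6$. Since $\mathbb E_x[ys]=\|c\|^2$ and $|s|\le\|c\|\le1$, the limiting correlation is at least
$$\tfrac56\sqrt{2/\pi}\;\mathbb E\|c\|^2>\mathcal A/2 .$$
By dominated convergence, a small enough $\eta_0$ achieves correlation $\mathcal A/2$.

**(b)** Taking $q=1/d$ gives $\beta_k\ge d^{-k}/4$. Together with (B1) and (B2), this shows that for $K+1\le d/2$,
$$\frac1{4d^K}\sum_{|S|\le K}\hat y(S)^2\le\mathcal A^*\le\sum_{|S|\le K}\hat y(S)^2+\binom d{K+1}^{-1}+\rho^d .$$
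The assumption makes $\rho^d$ negligible, and $K$ is arbitrary, so the equivalence follows. The last claim follows from Theorem 2. ∎

### C.9 Proof of Theorem 3

Since $\ell$ is not symmetric, there is a $z_0$ with $\gamma\triangleq\frac12(\ell'(z_0)-\ell'(-z_0))\ne0$. Let $\phi(u)\in\mathbb R^p$ list the monomials of degree at most 4 in $u\in\mathbb R^d$, including the constant 1. Then $p\le d^4$. Define
$$M(V)=\mathbb E_x\phi(Vx),\qquad\mathcal G=\{V\in\mathbb R^{d\times d}:\|V\|_{\sf op},\|V^{-1}\|_{\sf op}\le d\}.$$
A standard Gaussian $d\times d$ matrix has norm $O(\sqrt d)$ with high probability. Its least singular value is below $\epsilon/\sqrt d$ with probability $O(\epsilon)$ (Edelman, 1988). Hence $W^0\in\mathcal G$ with probability $1-o(1)$.

*Moments determine the parity up to sign.* Suppose that $V,W\in\mathcal G$ and $\|M(V)-M(W)\|_\infty\le d^{-8}$. The rows of $V^{-1}$ have $\ell_1$ norm at most $d^{3/2}$. So the moments of $V^{-1}Wx$ and of $x$, up to degree 4, differ by at most $d^{-2}$.

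For a row $v$ of $V^{-1}W$, we have $\mathbb E(v\cdot x)^4=3\|v\|^4-2\sum_jv_j^4$. It follows that $\|v\|^2$ and $\sum_jv_j^4$ are both $1+O(d^{-2})$. Therefore
$$\max_jv_j^2\ge\sum_jv_j^4\big/\|v\|^2=1-O(d^{-2}),$$
and $v$ lies within Euclidean distance $O(1/d)$ of a signed coordinate vector. Distinct rows have inner product $O(d^{-2})$, so they select distinct coordinates. For large $d$ there is thus a sign $\varepsilon=\varepsilon(V,W)$ such that
$$\prod_i\operatorname{sign}(V^{-1}W'x)_i=\varepsilon\,y(x)\quad\text{for all }x,\text{ whenever }\|W'-W\|_{\sf op}\le d^{-2}.\tag{7}$$

*The network.* Tile $\mathbb R^p$ by cubes of side $d^{-8}$. By averaging over shifts, choose the tiling so that $M(W^0)$ is at distance at least $d^{-13}$ from the boundary of its cube with probability at least $1-2/d$. To each cube that meets $M(\mathcal G)$, assign one $V\in\mathcal G$ with $M(V)$ in that cube. Assign the identity to all other cubes. This defines a piecewise constant map $z\mapsto V(z)$.

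With $m=d$ and $\psi=(\xi,a)\in\mathbb R^p\times\mathbb R$, set
$$g(u,\xi,a)=\begin{cases}z_0+\langle\xi,\phi(u)\rangle,&\|\xi/\gamma\|_\infty<1/2,\\[2pt] a\prod_i\operatorname{sign}\big(V(-\xi/\gamma)^{-1}u\big)_i,&\text{otherwise.}\end{cases}$$
In the second branch, the derivatives in $u$ and $\xi$ vanish almost everywhere, and we take them to be zero everywhere. Start from $\psi^0=0$, with $\eta_0=\eta_1=1$ and $\tau=d^{-15}$. Except with negligible probability, all entries of $W^0,Z^0,Z^1$ are at most $d$ in absolute value, and we work on this event.

*The first step.* The only nonzero part of $\nabla_\theta f$ at initialization is $\phi(W^0x)$. It has degree at most $4<d$ in $x$, so $\mathcal A=0$. Since $y\ell'(yz_0)$ equals $\gamma$ plus a constant multiple of $y$, we get $\nabla_\xi\Phi(\theta^0)=\gamma M(W^0)$.

The constant coordinate of $M$ equals 1, so the network moves to the second branch. For $t=1,2$ we then have
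$$\|-\xi^t/\gamma-M(W^0)\|_\infty=O(d^{-14}),\qquad\|W^t-W^0\|_{\sf op}\le d^{-2}.$$
With probability $1-o(1)$, both points $-\xi^t/\gamma$ lie in the cube of $M(W^0)$ and $W^0\in\mathcal G$. By (7), $f(x;\theta^t)=a_t\,\varepsilon\,y(x)$ at both times, with the same $\varepsilon$. Here $a_t$ is the value of $a$ at time $t$.

*The second step.* We have $a_1=o(1)$ and $\partial_a\Phi(\theta^1)=\varepsilon\ell'(\varepsilon a_1)=-\varepsilon+o(1)$. Hence $a_2=\varepsilon+o(1)$ and $f(x;\theta^2)=(1+o(1))y(x)$.

On the event that bounds the Gaussian entries, the per-example gradients are polynomially bounded at both steps. The run is therefore efficient. ∎

### C.10 Proof of Lemma 4

For $\nu_\sigma$,
$$\mathbb E\sin^2(\omega w)=\tfrac12\big(1-\cos(2\omega)e^{-2\sigma^2\omega^2}\big).$$
This even function is at most $1/2$ on $[0,\pi/4]$. On $[\pi/2,\infty)$ it is at most its value at $\pi/2$, which exceeds $1/2$. So the maximum lies in $[\pi/4,\pi/2]$. The value at $\pi/2$ is $\frac12(1+e^{-\pi^2\sigma^2/2})\ge e^{-\pi^2\sigma^2/4}$, which gives the lower bound.

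For the upper bound, write $2\omega=\pi-s$ with $s\in[0,\pi/2]$. Then use
$$\cos s\le e^{-s^2/2},\qquad s^2+\sigma^2(\pi-s)^2\ge\frac{\pi^2\sigma^2}{1+\sigma^2}.$$
Finally, put $\mu=\min(\sigma^2,1)$. Concavity gives $1-\rho\ge\frac12(1-e^{-\pi^2\mu/4})\ge\mu/3$. ∎

### C.11 Proof of Theorem 4

*Alignment of one neuron.* Let $\zeta(w,b)=\mathbb E_x[y\operatorname{ReLU}(w\cdot x+b)]$ and $\lambda=\mathbb E\zeta^2$. Since $y$ is orthogonal to affine functions, $\zeta=\frac12\mathbb E_x[y\,|w\cdot x+b|]$. For odd $d$, the substitution $x\to-x$ shows that $\zeta$ is odd in $b$, so $b$ can be treated as one more weight. In both cases, with $n=2\lceil d/2\rceil$ and $w\sim\nu_\sigma^{\otimes n}$,
$$\zeta=\tfrac12\,\mathbb E_{x\in\{\pm1\}^n}\big[\chi_{[n]}(x)\,|w\cdot x|\big].$$
The identity $|u|=\frac2\pi\int_0^\infty(1-\cos\omega u)\,\omega^{-2}d\omega$ and (5) give
$$|\zeta|=\frac1\pi\Big|\int_0^\infty\omega^{-2}\prod_{j=1}^n\sin(\omega w_j)\,d\omega\Big|\le\frac2\pi\sqrt{|w_1w_2|},\tag{8}$$
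because the integrand is bounded in absolute value by $\min(\omega^{-2},|w_1w_2|)$. The same bound justifies Fubini's theorem in
$$\lambda=\frac1{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{K(\omega,\omega')^n}{\omega^2\omega'^2}\,d\omega\,d\omega',\qquad K(\omega,\omega')=\mathbb E[\sin(\omega w_1)\sin(\omega'w_1)].$$
The integrand is nonnegative because $n$ is even.

By Lemma 4, $K(\omega_0,\omega_0)=\rho\ge1/2$ for some $\omega_0\in[\pi/4,\pi/2]$. Since $\mathbb E|w_1|\le2$, the function $K$ is 2-Lipschitz in each argument. On $[\omega_0,\omega_0+1/(16n)]^2$ we therefore have $K\ge\rho(1-1/(2n))$, and hence $K^n\ge\rho^d/4$. It follows that
$$\lambda\ge c_0\,\rho^d/d^2\tag{9}$$
for an absolute constant $c_0>0$.

*One gradient step.* Return to $w\in\mathbb R^d$. Multiplying $w$ coordinatewise by $x$ preserves its law and multiplies $\zeta$ by $y(x)$. So $y(x)\,\mathbb E_{w,b}[\zeta\operatorname{ReLU}(w\cdot x+b)]$ does not depend on $x$. Averaging over $x$ shows that it equals $\lambda$.

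Since $v^0=0$ and $\ell'(0)=-1$, the step gives $v_i^1=\eta_0(\zeta_i-\tau Z_i)$, and the hidden parameters receive only noise. For a fixed $x$,
$$\frac{y(x)f(x;\theta^1)}{\eta_0}=\sum_{i=1}^mY_i,\qquad Y_i=y(x)(\zeta_i-\tau Z_i)\operatorname{ReLU}(w_i^1\cdot x+b_i^1).$$
The $Y_i$ are i.i.d. Since ReLU is 1-Lipschitz, (8) and (9) give $\mathbb EY_i\ge\lambda-O(\eta_0\sqrt d)\ge\lambda/2$ when $c$ is small enough.

By (8), $\zeta_i-\tau Z_i$ has sub-Gaussian norm $O(1)$. The ReLU factor has sub-Gaussian norm $O(\sqrt d)$. Their product thus has sub-exponential norm $O(\sqrt d)$. As $\lambda=O(1)$, Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1) gives
$$\mathbb P\Big(\sum_iY_i\le0\Big)\le2\exp(-c_1m\lambda^2/d)$$
for an absolute constant $c_1>0$. By (9), this is at most $e^{-2d}$ when $C$ is large enough. A union bound over the $2^d$ inputs finishes the proof. ∎

### C.12 Proof of Corollary 2

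If $\sigma^2d=O(\log d)$, Lemma 4 gives $\rho^{-2d}\le e^{\pi^2\sigma^2d/2}=d^{O(1)}$. Theorem 4 with $\tau=1$ then learns the full parity at polynomial width, and the run is efficient by Remark 1.

Otherwise, $\sigma^2d/\log d\to\infty$ along a subsequence. Along any such sequence, eventually $L\le1+\sqrt d$, and Lemma 4 gives $\mathcal A^*\le e^{-d\min(\sigma^2,1)/3}$. This is negligible and absorbs the polynomial factors in Theorem 2, which gives the stated bound and rules out weak learning. ∎
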